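# SUFFICIENT CONDITIONS FOR OPTIMAL REGULAR MIXING OF DECISION RULES ON ANY FINITE STATE SPACE

Claude

*Autonomous unpublished manuscript*

This article deals with average reward Markov decision processes (MDP) in which decision rules from a given finite set must be scheduled in advance. For two states and two rules, van der Laan showed that a regular schedule is optimal under a threshold condition and some inequalities on the transition matrices. We extend this to any finite number of states and rules. We assume uniform ergodicity, a stochastic order condition, and one of two further conditions. The first is that the maximum in the optimality equation is attained by a threshold policy that respects the order, with sufficiently separated thresholds if there are several. The second consists of exchange inequalities on the problem data, and it makes regular sequences best at every prescribed density. A three-state example shows that a threshold that does not respect the order is insufficient. For two states and two unichain aperiodic rules, we show that a regular sequence is always optimal. As applications we prove van der Laan's conjecture on a machine repair problem, and we show that regular routing minimizes losses among open-loop policies for two finite-buffer exponential single-server queues with renewal arrivals.

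## 1. INTRODUCTION

An optimal policy for a Markov decision process (MDP) may be expensive to compute, and using it requires that the state be observed. One alternative is to fix a small set $\mathcal D$ of convenient decision rules and to decide beforehand which of them is used at each epoch. Following van der Laan [14], we speak of a $\mathcal D$ restricted MDP and of $\mathcal D$ mixing policies. Open-loop control is the special case in which the rules ignore the state.

A good mixing policy is usually nonstationary, so one has to optimize over infinite sequences of rules. We ask when it is enough to consider sequences in which the rules are spread as evenly as possible. Only one parameter then remains to be optimized. The following example will accompany the general results.

*Example 1:* A machine has condition levels $0,1,\dots,B$. Under rule $d^1$ (work) it earns 1 if its level is positive, and a positive level drops by one with probability $\alpha\in(0,1)$. Under rule $d^0$ (repair) it earns nothing, and a level below $B$ rises by one with probability $\beta\in(0,1)$. The level is not observed. The case $B=1$, $\alpha=0.2$, $\beta=0.3$ is the key example of [14]. Conjecture 34 of that article says that repeating the cycle $(1,1,0,1,0,1,0,1,0)$ is optimal in this case.

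We write $\mathcal D=\{d^0,\dots,d^m\}$ with $m\ge1$, and we identify $d^a$ with the letter $a\in A=\{0,\dots,m\}$.

**DEFINITION 2:** *A sequence $u=(u_1,u_2,\dots)$ is regular of density $\theta\in[0,m]$ if, for some $\phi\in\mathbb R$,*
$$u_n=\lfloor n\theta+\phi\rfloor-\lfloor (n-1)\theta+\phi\rfloor\qquad\text{for all } n. \tag{1}$$

Such a sequence uses at most two consecutive letters. For $m=1$ it is regular in the sense of [14].

The main result of [14] is its Theorem 32. It gives an optimal regular sequence for two states and two rules under three assumptions: both transition matrices have determinant in $[0,1)$, the associated MDP on state distributions has an optimal threshold policy, and the two products of the matrices are suitably ordered. The article closes by asking whether more states can be allowed, whether several thresholds can be allowed, and whether the assumptions can be weakened. We obtain the following answers.

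- Theorem 14(a) allows any finite number of states and rules. Besides uniform ergodicity and an order condition, it requires a threshold policy that attains the maximum in the optimality equation and respects the order. There may be several thresholds if they are far enough apart.
- Theorem 14(b) replaces the threshold assumption by inequalities that can be checked without solving the MDP. It also gives more: a regular sequence is best among all policies of the same density.
- Example 15 shows that the threshold condition of [14], taken as it stands, is insufficient for three states, even if the order condition holds.
- Theorem 16 removes all three assumptions of [14, Thm. 32] for two states and two unichain aperiodic rules.

Earlier results of this kind fall into two groups. In the first, the performance of a specific system is shown to be multimodular. This approach is due to Hajek [9] and was developed by Altman, Gaujal, and Hordijk [1]. For loss systems it was applied to queues with a single buffer place [2,10]. Part (b) of our main theorem belongs to this tradition. Its contribution is a criterion on the matrices and rewards of a general restricted MDP. The proof uses the standard local test for supermodularity (see Topkis [13]) and the comparison of an optimizer with its translates, which goes back to Aubry and Le Daeron [3].

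The second group relies on one-dimensional dynamics. Besides [14], it includes Bousch and Mairesse [5], Gao's work on pairs of $2\times2$ matrices [7], and the threshold theorem of Dance and Silander for scalar Kalman filters [6]. It also includes Li's recent proof [11] of Ross's conjecture on two-site search, which completes the work of MacPhee and Jordan [12] and, like our proofs, interchanges adjacent letters. In higher dimension, regular itineraries are known for so-called quasi-contractions; see the survey [8]. That hypothesis is a metric one on the switched map. Our Proposition 11 uses a partial order instead.

The article is organized as follows. Section 2 collects estimates on the performance of mixing policies. Section 3 introduces the associated MDP and our conditions. Section 4 contains the main theorem, the counterexample, and the two-state theorem. Section 5 treats Example 1 and finite-buffer queues, gives a finite test for the optimal density, and proves the conjecture.

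## 2. PERFORMANCE OF MIXING POLICIES

Let $S$ be the finite state space and $X$ the set of distributions on $S$, written as row vectors. Functions on $S$ are column vectors. Rule $d^a$ has transition matrix $P_a$ and reward vector $r_a$, and we put
$$T_ay=r_a+P_ay .$$
For a word $w=w_1\cdots w_n$ over $A$, let $|w|=n$, $\sigma(w)=w_1+\dots+w_n$, $P_w=P_{w_1}\cdots P_{w_n}$, and $T_w=T_{w_1}\circ\cdots\circ T_{w_n}$. The expected reward of $w$ from $x\in X$ is $R(x,w)=x\,T_w0$. The performance of a sequence $u$ is
$$g(u)=\liminf_{n\to\infty}\frac1nR(x,u_1\cdots u_n),$$
and $g^*=\sup_ug(u)$. We write $w^\infty$ for the periodic sequence with cycle $w$.

Dobrushin's coefficient is $\rho_0(P)=\frac12\max_{i,j}\sum_k|p_{ik}-p_{jk}|$. Our ergodicity assumption is the one in [14, Thm. 18].

**Condition 3:** *There is an $N$ such that $\rho_0(P_w)<1$ for every word $w$ of length $N$.*

The coefficient is submultiplicative, and $\|xP-x'P\|_1\le\rho_0(P)\|x-x'\|_1$. Under Condition 3 there are therefore constants $M_0$ and $\gamma\in(0,1)$ with
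$$\|xP_w-x'P_w\|_1\le M_0\gamma^{|w|}\qquad\text{for all }x,x',w. \tag{2}$$

**LEMMA 4:** *Under Condition 3 there is a constant $M$ such that, for all $x,x'\in X$ and nonempty words $v,w$, each of*
$$|R(x,w)-R(x',w)|,\qquad |R(x,vw)-R(x,v)-R(x,w)|,\qquad \bigl|R(x,w)-|w|\,g(w^\infty)\bigr|$$
*is at most $M$.*

PROOF: Summing (2) over the epochs gives the first bound with $M=M_0\max_a\|r_a\|_\infty/(1-\gamma)$. In particular, $g(u)$ does not depend on $x$. The second bound follows from $R(x,vw)=R(x,v)+R(xP_v,w)$. If $\pi$ is stationary for $P_w$, then $R(\pi,w)=|w|g(w^\infty)$, which gives the third. ■

Thus $R(x,w)\le|w|g^*+M$ for all $w$. A randomized mixing policy draws its sequence independently of the chain, so it cannot do better than $g^*$ either.

**LEMMA 5:** *Under Condition 3, the average reward of every regular sequence of density $\theta$ converges to the same number $h(\theta)$, and $h$ is continuous on $[0,m]$.*

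PROOF: Fix $x$. Let $w_n(\theta,\phi)$ consist of the first $n$ letters of (1), and put
$$h_n(\theta)=\frac1n\int_0^1R(x,w_n(\theta,\phi))\,d\phi .$$
This is continuous in $\theta$ by dominated convergence.

Cut the sequence (1) into blocks of length $n$, and average over the $n$ possible positions of the cuts. By Lemma 4, the average reward over the first $L$ epochs differs by at most $M/n+o(1)$, as $L\to\infty$, from
$$\frac1{nL}\sum_{t=0}^{L-1}R(x,w_n(\theta,\phi+t\theta)).$$
This expression tends to $h_n(\theta)$. For irrational $\theta$ this follows from equidistribution modulo 1, since the integrand is a step function. For $\theta=p/q$ in lowest terms, the integrand is constant on each interval $[i/q,(i+1)/q)$, and each of these is visited once per period.

Hence the lower and upper limits of the average reward are within $M/n$ of $h_n(\theta)$ for every $n$. So they coincide, they do not depend on $\phi$, and $h_n\to h$ uniformly. ■

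## 3. THE ASSOCIATED MDP ON AN ORDERED STATE SPACE

The MDP associated with the restricted problem has state space $X$. Action $a$ earns $xr_a$ and moves $x$ to $xP_a$.

Let $S$ carry a partial order, and let $K$ be the cone of increasing functions on $S$. Throughout, "increasing" is meant in the weak sense. We write $x\preceq x'$ if $xy\le x'y$ for all $y\in K$. For $0\le a,b<m$ put
$$C_{ab}=P_{a+1}P_b-P_aP_{b+1},\qquad \Delta_{ab}(y)=T_{a+1}T_by-T_aT_{b+1}y .$$
These measure the effect of moving one unit of a word one epoch earlier.

**Condition 6 (order):** *We have $P_aK\subseteq K$ for all $a\in A$, and $C_{ab}\,y\ge0$ for all $y\in K$ and $0\le a,b<m$.*

For two rules this says that both matrices are stochastically monotone and that $xP_0P_1\preceq xP_1P_0$ for all $x$. For two ordered states it reduces to the nonnegativity of the determinants and inequality (24) of [14].

A *path* is an integer-valued function $H$ on an interval of integers whose steps $H(k)-H(k-1)$ belong to $A$. The steps of a finite path form a word $w(H)$. The pointwise maximum $H\vee H'$ and minimum $H\wedge H'$ of two paths are again paths. To *raise* $H$ at an interior point $k$ is to add 1 to $H(k)$. If the result is a path, this replaces two adjacent letters $(a,b+1)$ by $(a+1,b)$.

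A *past* is a path on $\{\dots,-1,0\}$ with $H(0)=0$. Under Condition 3, let $z(H)\in X$ be the limit of $xP_w$, where $w$ consists of the last $L$ steps of $H$ and $L\to\infty$. By (2), the limit exists, does not depend on $x$, and is within $M_0\gamma^L$ of $xP_w$.

**LEMMA 7:**

1. *Let $H\le H'$ be finite paths that agree at both ends. Then $H'$ is obtained from $H$ by successive raises, each of which gives a path.*
2. *Under Conditions 3 and 6, pasts $H\le H'$ satisfy $z(H)\preceq z(H')$.*

PROOF: For part 1, suppose $H\ne H'$, and let $[i,j]$ be a maximal interval on which $H'-H$ takes its largest value. The step of $H$ into $i$ is smaller than that of $H'$, so it is less than $m$. The step of $H$ out of $j$ is larger than that of $H'$, so it is positive. Let $k$ be the first point of $[i,j]$ at which the outgoing step of $H$ is positive. The incoming step at $k$ is less than $m$. Raising $H$ at $k$ therefore gives a path that is still at most $H'$, and we repeat.

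For part 2, note that a raise changes $xP_{w(H)}y$ by a term $xP_vC_{ab}P_{v'}y$, which is nonnegative for $y\in K$. Hence $xP_{w(H)}\preceq xP_{w(H')}$ for paths as in part 1.

Now restrict two pasts $H\le H'$ to $[-L,0]$ and put $d=H'(-L)-H(-L)$. Extend $H$ to the left by $d$ steps equal to 0, and extend $H'$ by $d$ steps equal to 1. The extended paths are ordered and agree at both ends. Their final distributions are therefore ordered, and they lie within $M_0\gamma^L$ of $z(H)$ and $z(H')$, respectively. Let $L\to\infty$. ■

### 3.1. The Threshold Condition and the Exchange Condition

The optimality equation of the associated MDP is
$$\bar g+V(x)=\max_{a\in A}\{xr_a+V(xP_a)\},\qquad x\in X. \tag{3}$$

Let $\ell:X\to\mathbb R$ be continuous and increasing for $\preceq$, and let $\tau_1<\dots<\tau_m$. Define
$$\psi(x)=\#\{j:\ell(x)>\tau_j\},$$
where for each $j$ the sign $>$ may be replaced by $\ge$. We call $\psi$ an *ordered threshold policy* if
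$$\tau_{j+1}-\tau_j>\delta:=\max_{x\in X,\ 0\le a<m}|\ell(xP_{a+1})-\ell(xP_a)|\qquad\text{for }1\le j<m. \tag{4}$$
For two rules, (4) imposes nothing.

**Condition 8 (threshold):** *Equation (3) has a solution with $V$ continuous for which some ordered threshold policy attains the maximum at every $x$.*

Condition 30 of [14] places a threshold on the probability $x_i$ of one state. This respects the order if $i$ is maximal (take $\ell(x)=x_i$) or minimal (take $\ell(x)=-x_i$). We also allow any other continuous increasing $\ell$. On the other hand, we require the policy to attain the maximum in (3), and not merely to have optimal average reward. For two states and two rules this distinction will not matter, since Theorem 16 needs no threshold.

The alternative condition makes no reference to $V$.

**Condition 9 (exchange):** *There is a nonempty set $Y\subseteq\mathbb R^S$, with $T_aY\subseteq Y$ for all $a$, such that every $y\in Y$ satisfies*
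$$\Delta_{ab}(y)\in K\qquad\text{for }0\le a,b<m, \tag{5}$$
*and, for $0\le a,c<m$ and $0<b<m$,*
$$T_{a+1}T_bT_cy+T_aT_bT_{c+1}y\ \ge\ T_{a+1}T_{b-1}T_{c+1}y+T_aT_{b+1}T_cy . \tag{6}$$

For two rules, (6) imposes nothing, and (5) says that the advantage of $10$ over $01$ increases with the state. If $Y$ is a polytope plus the constant functions, Conditions 6 and 9 amount to finitely many inequalities. It suffices to test the indicators of increasing sets and the vertices of the polytope.

*Remark 10:* For two rules and any totally ordered $S$, the problems satisfying Conditions 3, 6, and 9 form a set with nonempty interior. To see this, suppose first that all rows of $P_a$ equal $\nu_a$, that $\nu_0y>\nu_1y$ for all nonconstant $y\in K$, and that $r_1-r_0$ is strictly increasing. Then $C_{00}y>0$ for those $y$, and $\Delta_{00}(y)$ is always $r_1-r_0$ plus a constant.

Let $Y$ consist of the functions whose span $\max y-\min y$ is at most twice the larger span of $r_0$ and $r_1$. This set is compact modulo constants, and it is invariant when $\rho_0(P_a)\le\frac12$. The strict inequalities therefore persist for all nearby rewards and stochastically monotone matrices.

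## 4. SUFFICIENT CONDITIONS FOR AN OPTIMAL REGULAR SEQUENCE

The argument of [14] compares arbitrary points of one trajectory, which is impossible in a partial order. However, a policy that attains the maximum in (3) is optimal from every initial distribution. It therefore suffices to find one regular trajectory. We do this by averaging over the phase $\phi$, a device used in [9], and looking for a fixed point in the density.

**PROPOSITION 11:** *Assume Conditions 3 and 6, and let $\psi$ be an ordered threshold policy. Then there are a regular sequence $u$ and distributions $x_1,x_2,\dots$ with $x_{n+1}=x_nP_{u_n}$ such that every $x_n$ lies in the closure of $\psi^{-1}(u_n)$.*

PROOF: For $\theta\in[0,m]$ and $\phi\in[0,1)$, let $z(\theta,\phi)$ be the distribution belonging to the past $k\mapsto\lfloor k\theta+\phi\rfloor$. With braces denoting the fractional part,
$$z(\theta,\phi)P_{\lfloor\theta+\phi\rfloor}=z(\theta,\{\theta+\phi\}). \tag{7}$$

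First fix $\theta$, and let $H,H'$ be the pasts for two phases $\phi\le\phi'$. Then $H\le H'\le H+1$. We claim that
$$0\le \ell(z(H'))-\ell(z(H))\le\delta. \tag{8}$$
The left inequality follows from Lemma 7. For the right one there are two cases.

Suppose the last step of $H'$ is less than $m$. Let $G$ be the past equal to $H'-1$ at negative times. Then $G\le H$, and the steps of $G$ and $H'$ differ only in the last one, by 1. Hence
$$\ell(z(H))\ge\ell(z(G))\ge\ell(z(H'))-\delta .$$
If instead the last step of $H'$ equals $m$, then so does that of $H$. Let $G$ be the past equal to $H+1$ at negative times. Then $G\ge H'$, and in the same way $\ell(z(H'))\le\ell(z(G))\le\ell(z(H))+\delta$. This proves (8).

By (4) and (8), the function $\phi\mapsto\psi(z(\theta,\phi))$ is increasing and takes at most two consecutive integer values. Such a function is determined, except at one point, by its integral $\Phi(\theta)\in[0,m]$ over $[0,1)$. Explicitly,
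$$\psi(z(\theta,\phi))=\lfloor\Phi(\theta)+\phi\rfloor\qquad\text{whenever }\Phi(\theta)+\phi\notin\mathbb Z. \tag{9}$$

Put $\theta^*=\sup\{\theta\in[0,m]:\Phi(\theta)\ge\theta\}$. The set contains 0. There are sequences $\theta_i\to\theta^*$ and $\theta_i'\to\theta^*$ with $\Phi(\theta_i)\ge\theta_i$ and $\Phi(\theta'_i)\le\theta'_i$, where we take $\theta_i'=m$ if $\theta^*=m$. Let $\mathcal N$ be the countable set of phases $\phi$ for which one of the numbers $k\theta^*+\phi$ ($k\in\mathbb Z$), $\Phi(\theta_i)+\phi$, or $\Phi(\theta_i')+\phi$ is an integer.

Take $\phi\notin\mathcal N$ and put $a=\lfloor\theta^*+\phi\rfloor$. For each $k$, the function $\theta\mapsto\lfloor k\theta+\phi\rfloor$ is constant near $\theta^*$. By (2), both $z(\theta_i,\phi)$ and $z(\theta'_i,\phi)$ therefore tend to $z(\theta^*,\phi)$. For large $i$, (9) gives
$$\psi(z(\theta_i,\phi))\ \ge\ a\ \ge\ \psi(z(\theta'_i,\phi)).$$
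Since $\ell$ is continuous and the thresholds are distinct, the two outer terms eventually differ by at most 1. One of them then equals $a$. Thus $z(\theta^*,\phi)$ lies in the closure of $\psi^{-1}(a)$.

Finally, choose $\phi$ such that $\{\phi+n\theta^*\}\notin\mathcal N$ for all $n\ge0$. This excludes only countably many phases. Let $u$ be given by (1) with density $\theta^*$, and let $x_n=z(\theta^*,\{\phi+(n-1)\theta^*\})$. By (7), these have the required properties. ■

We now turn to the exchange condition.

**LEMMA 12:** *Assume Conditions 6 and 9. Fix $x\in X$ and $y\in Y$, and put $f(H)=xT_{w(H)}y$. If the finite paths $H,H'$ agree at both ends, then*
$$f(H\vee H')+f(H\wedge H')\ge f(H)+f(H'). \tag{10}$$

PROOF: By Lemma 7, there are chains of raises $(G_s)$ from $H\wedge H'$ to $H$ and $(G'_t)$ from $H\wedge H'$ to $H'$. The two chains act at disjoint sets of points. The paths $G_s\vee G'_t$ form a rectangular grid, and the difference between the two sides of (10) is the sum of the corresponding differences over its unit squares. So we may assume that $H$ and $H'$ arise from one path by a raise at $i$ and a raise at $j>i$.

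If $j\ge i+2$, the word of that path has the form $v\,(a,b+1)\,v'\,(c,e+1)\,v''$. The difference between the two sides of (10) is then
$$xP_v\,C_{ab}\,P_{v'}\,\Delta_{ce}(T_{v''}y).$$
Here $T_{v''}y\in Y$, so $P_{v'}\Delta_{ce}(T_{v''}y)\in K$. The expression is therefore nonnegative by Condition 6.

If $j=i+1$, the three affected letters are $(a,b,c+1)$ with $0<b<m$. The separate raises turn them into $(a+1,b-1,c+1)$ and $(a,b+1,c)$, and both raises together give $(a+1,b,c)$. In this case (10) follows from (6). ■

**PROPOSITION 13:** *Under Conditions 3, 6, and 9, every nonempty word $w$ satisfies $g(w^\infty)\le h(\sigma(w)/|w|)$.*

PROOF: Put $n=|w|$, $p=\sigma(w)$, and $\theta=p/n$. Let $\Pi$ be the set of paths on $\mathbb Z$ with $H(k+n)=H(k)+p$, and let $g(H)$ be the performance of the periodic step sequence of $H$. This takes finitely many values on $\Pi$. It is unchanged by horizontal and vertical integer translations.

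Let $H,H'\in\Pi$ with $d=H'(0)-H(0)\ge0$, and restrict both to $[0,Ln]$. Give $H$ an additional $d$ steps 0 on the left and $d$ steps 1 on the right. Give $H'$ an additional $d$ steps 1 on the left and $d$ steps 0 on the right. The extended paths agree at both ends, so (10) applies. By Lemma 4, the added steps and the terminal vector $y$ contribute $O(1)$ as $L\to\infty$. Dividing by $Ln$, we obtain
$$g(H\vee H')+g(H\wedge H')\ge g(H)+g(H').$$
Hence the set of maximizers of $g$ in $\Pi$ is closed under $\vee$.

Consider the maximizers with $H(k)\le k\theta$ for all $k$. They exist by vertical translation. Among them choose $H^*$ with the largest value of $\sum_{k=1}^nH(k)$. By closure under $\vee$, it dominates all the others.

Let $k_0$ maximize the periodic function $H^*(k)-k\theta$. For each $j\in\mathbb Z$, the translate $k\mapsto H^*(k-j)+\lfloor j\theta\rfloor$ is a maximizer that is at most $k\theta$, so it is at most $H^*$. Evaluating at $k_0+j$, and then using the choice of $k_0$, gives
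$$\lfloor j\theta\rfloor\le H^*(k_0+j)-H^*(k_0)\le j\theta .$$
The middle term is an integer, so it equals $\lfloor j\theta\rfloor$. Thus the steps of $H^*$ are regular, and the maximum of $g$ on $\Pi$ is $h(\theta)$. ■

Combining these results gives the main theorem.

**THEOREM 14:** *Consider a $\{d^0,\dots,d^m\}$ restricted MDP on a finite partially ordered state space, satisfying Conditions 3 and 6.*

*(a) If Condition 8 holds, then some regular sequence is an optimal mixing policy for every initial distribution. That is, $g^*=\max_\theta h(\theta)$.*

*(b) If Condition 9 holds, the same conclusion is true. Moreover, $h$ is concave, and*
$$R(x,w)\le|w|\,h\bigl(\sigma(w)/|w|\bigr)+M \tag{11}$$
*for every $x\in X$ and every nonempty word $w$. Every deterministic or randomized mixing policy with $\frac1n\mathbb E[u_1+\dots+u_n]\to\theta$ has performance at most $h(\theta)$.*

PROOF: (a) Along any trajectory, (3) gives
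$$x_nr_{u_n}\le\bar g+V(x_n)-V(x_{n+1}).$$
Since $V$ is bounded, $g^*\le\bar g$. Since $V$ is continuous, the set on which a given action attains the maximum in (3) is closed. Equality therefore holds at every epoch of the trajectory in Proposition 11, and its regular sequence has performance $\bar g$. By Lemma 4, this performance does not depend on the initial distribution.

(b) Lemma 4 and Proposition 13 give (11). Hence $g^*=\max h$, where the maximum exists by Lemma 5.

Let $v,w$ be period cycles, of a common length, of regular sequences with rational densities $\theta_1,\theta_2$. Applying (11) to $v^Lw^L$ and letting $L\to\infty$ gives
$$\tfrac12h(\theta_1)+\tfrac12h(\theta_2)\le h\bigl(\tfrac12(\theta_1+\theta_2)\bigr).$$
By continuity, $h$ is concave. The last assertion follows by taking expectations in (11) and using Jensen's inequality. ■

In particular, under the hypotheses of part (b), a regular sequence is at least as good as the Bernoulli policy of the same rate. This comparison was anticipated in [14, Sect. 5.2].

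The next example shows why the threshold has to respect the order.

*Example 15:* Let $S=\{0,1,2\}$ with its usual order, let $m=1$, and take
$$P_0=\begin{pmatrix}0&\frac12&\frac12\\0&0&1\\0&0&1\end{pmatrix},\quad r_0=\begin{pmatrix}0\\4\\0\end{pmatrix},\qquad P_1=\begin{pmatrix}\frac12&\frac12&0\\\frac12&0&\frac12\\\frac12&0&\frac12\end{pmatrix},\quad r_1=\begin{pmatrix}1\\-3\\1\end{pmatrix}.$$
Both matrices are stochastically monotone and have Dobrushin coefficient $\frac12$. Every row of $P_1P_0$ is $(0,\frac14,\frac34)$, and every row of $P_0P_1$ is $(\frac12,0,\frac12)$. So Conditions 3 and 6 hold.

For $x=(x_0,x_1,x_2)$, the first two entries of $xP_a$ are $a/2$ and $x_0/2$. It follows that (3) is solved by $\bar g=1$ and
$$V(x)=\max(4x_1,1-4x_1)+\max(2x_0,1-2x_0).$$
The maximum is attained by using $d^1$ if and only if $x_1\le\frac18$. Thus Condition 30 of [14] holds as well.

The expected reward at an epoch $t\ge3$ is 1 if $u_t\ne u_{t-2}$ and 0 otherwise. Hence $(0011)^\infty$ has performance 1. Three consecutive rewards of 1 force both $00$ and $11$ to occur, which is impossible in a regular sequence. Every regular sequence therefore has performance at most $\frac23$.

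With the trivial order on $S$, this example satisfies Conditions 3, 8, and 9. So Condition 6 cannot be omitted from either part of Theorem 14.

### 4.1. Two States and Two Rules

Nothing like Example 15 happens with two states.

**THEOREM 16:** *Let $|S|=2$ and $m=1$, and let $P_0$ and $P_1$ be unichain and aperiodic. Then, for arbitrary rewards, some regular sequence is an optimal mixing policy.*

PROOF: Put $\lambda_a=\det P_a$. The hypothesis says that $\rho_0(P_a)=|\lambda_a|<1$, so Condition 3 holds. If $P_0$ and $P_1$ have the same stationary distribution, then every trajectory converges to it and a constant sequence is optimal.

Otherwise, choose the affine coordinate $\xi$ on $X$ in which the stationary distribution of $P_a$ is $\xi=a$. Then
$$\xi_{t+1}=u_t+\lambda_{u_t}(\xi_t-u_t).$$
The expected reward of rule $a$ has the form $g_a+s_a(\xi-a)$, where $g_a=h(a)$. Define
$$F_n=\sum_{t\le n,\ u_t=0}(1-\lambda_0)\xi_t,\qquad F'_n=\sum_{t\le n,\ u_t=1}(1-\lambda_1)(1-\xi_t).$$
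Since $F'_n-F_n=\xi_{n+1}-\xi_1$ is bounded,
$$R(x,u_1\cdots u_n)=\sum_{t\le n}g_{u_t}+\kappa F_n+O(1),\qquad \kappa=\frac{s_0}{1-\lambda_0}-\frac{s_1}{1-\lambda_1}. \tag{12}$$
There are three cases.

*Case 1: $\kappa\le0$.* Summing the increments of $\xi_t^2$ gives
$$\xi_{n+1}^2-\xi_1^2=2F'_n-\sum_{t\le n}(1-\lambda_{u_t}^2)(\xi_t-u_t)^2 .$$
So $F'_n$, and hence $F_n$, is bounded below. By (12), $g^*=\max(g_0,g_1)$, and a constant sequence is optimal.

*Case 2: $\kappa>0$ and $\lambda_0,\lambda_1\ge0$.* Order $S$ so that $y\in K$ exactly when $xy$ has nonpositive slope in $\xi$. Then $P_aK\subseteq K$. The coordinate of $xP_1P_0$ is smaller than that of $xP_0P_1$ by $(1-\lambda_0)(1-\lambda_1)$, so Condition 6 holds. For every $y$, the slope of $x\Delta_{00}(y)$ is
$$(s_1+\lambda_1s_0)-(s_0+\lambda_0s_1)=-\kappa(1-\lambda_0)(1-\lambda_1)<0 .$$
Thus Condition 9 holds with $Y=\mathbb R^S$, and Theorem 14(b) applies.

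*Case 3: $\kappa>0$ and some $\lambda_a<0$.* Interchanging the rules replaces $\xi$ by $1-\xi$ and leaves $\kappa$ unchanged. We may therefore assume $\lambda_0<0$.

A block $01^k$ with $k\ge0$, started at $\xi$, adds $(1-\lambda_0)\xi$ to $F_n$ and ends at
$$\Lambda_k(\xi)=1-\lambda_1^k(1-\lambda_0\xi).$$
This map has slope $\mu_k=\lambda_0\lambda_1^k$. Its fixed point $\eta_k$ satisfies $(1-\mu_k)(1-\lambda_0\eta_k)=1-\lambda_0$. Put $W(\xi)=\xi-\lambda_0\xi^2/2$ and
$$Q_k(\xi)=(1-\lambda_0)\xi+W(\Lambda_k(\xi))-W(\xi).$$
Then $Q_k''=\lambda_0(1-\mu_k^2)<0$ and
$$Q_k'(\eta_k)=1-\lambda_0-(1-\mu_k)(1-\lambda_0\eta_k)=0 .$$
Hence $Q_k(\xi)\le Q_k(\eta_k)=(1-\lambda_0)\eta_k$ for all $\xi$. The sequence $(01^k)^\infty$ is regular of density $k/(k+1)$, and computing its performance by (12) gives
$$g_0+kg_1+\kappa Q_k(\xi)\le g_0+kg_1+\kappa(1-\lambda_0)\eta_k=(k+1)\,h\bigl(k/(k+1)\bigr).$$

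Every word is a possibly empty run of ones followed by such blocks. When we sum over the blocks, the terms in $W$ telescope. By (12), $R(x,u_1\cdots u_n)\le n\max h+O(1)$, as required. ■

Some ergodicity is needed here. Let $d^0$ keep the state fixed and earn 1 only in the second state. Let $d^1$ earn nothing, keep the second state fixed, and move the first state to the second with probability $\frac12$. From the first state, using $d^1$ infinitely often with density zero earns 1, whereas every regular sequence earns less.

## 5. OPTIMIZING OVER REGULAR SEQUENCES

### 5.1. Machines and Queues with Many States

On $S=\{0,\dots,B\}$ with $B\ge1$, define
$$(Uy)(i)=y(\min(i+1,B)),\qquad (Jy)(i)=\mathbf 1_{\{i>0\}}+y(\max(i-1,0)).$$
The operator $U$ describes an arrival that is lost if the buffer is full. The operator $J$ describes a service opportunity that earns 1 if it is used. Both preserve the closed convex set
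$$Y=\{y:\ 0\le y(i)-y(i-1)\le1\text{ for }1\le i\le B\}.$$
A bar will denote the linear part of an affine map. Both $U$ and $\bar J$ preserve increasing functions and decreasing functions. Direct calculation gives
$$\begin{aligned}(U\bar J-\bar JU)y&=\bigl(y(0)-y(1),\,0,\dots,0,\,y(B-1)-y(B)\bigr)^T,\\ UJy-JUy&=\bigl(1+y(0)-y(1),\,0,\dots,0,\,y(B-1)-y(B)\bigr)^T.\end{aligned} \tag{13}$$
The first vector is nonnegative if $y$ is decreasing. The second is decreasing if $y\in Y$.

*Example 17:* In Example 1, multiply the rewards by $\alpha$. Then $T_1=(1-\alpha)\mathrm{Id}+\alpha J$ and $T_0=(1-\beta)\mathrm{Id}+\beta U$, so
$$\Delta_{00}(y)=\alpha\beta(JUy-UJy),\qquad C_{00}=\alpha\beta(\bar JU-U\bar J).$$
By (13), Conditions 6 and 9 hold for the usual order.

A word of length $2B$ contains some letter at least $B$ times. With positive probability every attempted move under that letter succeeds and every attempted move under the other letter fails. The machine then ends at the same extreme level from every start, so Condition 3 holds. Theorem 14(b) therefore applies for all $B$ and all $\alpha,\beta\in(0,1)$.

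Next consider a single-server queue of capacity $B$ in which rule $d^a$ offers $a$ jobs. Each decision is followed by a random finite string of service opportunities and, possibly, uncontrolled arrivals. These strings are independent and identically distributed, do not depend on the decisions, and have finite mean length. We assume that, with positive probability, a string ends with $B$ service opportunities. The reward is the number of completed services.

**PROPOSITION 18:** *For every $B$ and $m$, this queue satisfies Conditions 3, 6, and 9 with the reversed order on $S$.*

PROOF: We have $T_a=U^aZ$, where $Z$ is an average of products of $U$ and $J$. Each $P_a$ has a positive column for state 0, which gives Condition 3. The cone $K$ now consists of the decreasing functions. Clearly $P_aK\subseteq K$ and $T_aY\subseteq Y$.

Put $\Gamma(y)=UZy-ZUy$. For a product with factors $Z_j\in\{U,J\}$,
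$$UZ_1\cdots Z_ky-Z_1\cdots Z_kUy=\sum_{j=1}^k\bar Z_1\cdots\bar Z_{j-1}(UZ_j-Z_jU)(Z_{j+1}\cdots Z_ky),$$
and the same identity holds for the linear parts. By (13) and averaging, $\Gamma(y)\in K$ for $y\in Y$, and $\bar\Gamma y\ge0$ for $y\in K$. Now
$$C_{ab}=U^a\bar\Gamma P_b,\qquad\Delta_{ab}(y)=U^a\Gamma(T_by),$$
and the left side of (6) minus its right side equals $U^a\bar\Gamma U^{b-1}\Gamma(T_cy)$. All the required properties follow. ■

This gives a routing result of the type in [2,10], now for buffers of any size.

**COROLLARY 19:** *Let batches of $m$ jobs arrive according to a renewal process with finite positive mean interarrival time. Each batch is split, without observing the system, between two exponential single-server queues with arbitrary positive rates and finite capacities. Then the long-run fraction of lost jobs is minimized by a policy in which the numbers sent to the first queue form a regular sequence.*

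PROOF: Each queue is covered by Proposition 18, with the potential service completions between two batches as the random string. Let $h_1,h_2$ be the corresponding performance functions. Applying (11) to each queue bounds the total throughput per batch by
$$\max_{\theta}\,[h_1(\theta)+h_2(m-\theta)].$$
Take a maximizing $\theta$ and a phase for which $n\theta+\phi$ is never an integer. Then both $(u_n)$ and $(m-u_n)$ have the form (1), so the bound is attained. Since the buffers are finite, maximizing throughput minimizes losses. ■

### 5.2. A Finite Test for the Optimal Density

For rational $\theta$, let $w[\theta]$ be the shortest period cycle of (1) with $\phi=0$. If $p_2q_1-p_1q_2=1$, with $q_1,q_2>0$, then
$$w\!\left[\frac{p_1+p_2}{q_1+q_2}\right]=w\!\left[\frac{p_1}{q_1}\right]w\!\left[\frac{p_2}{q_2}\right]. \tag{14}$$
This is the standard factorization of Christoffel words [4]. It holds because the triangle with vertices $(0,0)$, $(q_1,p_1)$, and $(q_1+q_2,p_1+p_2)$ contains no other lattice point.

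Every noninteger $\theta=p/q\in(0,m)$ in lowest terms is the mediant of such a pair. Write the corresponding factorization (14) as $w=vv'$. Under Condition 3, let $\pi$ be the stationary distribution of $P_w$, and let $y$ solve
$$T_wy=y+q\,h(\theta)\mathbf 1 .$$
This linear system is solvable because $\pi T_w0=qh(\theta)$ and 1 is a simple eigenvalue of $P_w$. Put
$$E(v)=\pi T_vy-\pi y-|v|h(\theta),$$
and define $E(v')$ in the same way.

**PROPOSITION 20:** *Under Conditions 3, 6, and 9, the one-sided derivatives of $h$ at $\theta$ are*
$$h'(\theta-)=-qE(v),\qquad h'(\theta+)=qE(v').$$
*Hence $w^\infty$ is optimal if and only if $E(v)\le0$ and $E(v')\le0$. If both inequalities are strict, then $\theta$ is the only maximizer of $h$.*

PROOF: The derivatives exist by concavity. By (14) and induction, $vw^k=w[\theta_k]$, where $\theta-\theta_k=1/(q|vw^k|)$. Let $\pi_k$ be stationary for $P_{vw^k}$. Then
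$$|vw^k|\,h(\theta_k)=\pi_kT_{vw^k}y-\pi_ky=\pi_kT_vy-\pi_ky+kq\,h(\theta).$$
By (2), $\pi_k\to\pi$. Hence $|vw^k|(h(\theta_k)-h(\theta))\to E(v)$, which gives the left derivative.

For the right derivative, apply the same calculation to $v'w^k$. This is a cyclic shift of the regular cycle $w^kv'$, whose density exceeds $\theta$ by $1/(q|v'w^k|)$. The remaining assertions follow from Theorem 14(b). ■

We can now prove Conjecture 34 of [14].

**COROLLARY 21:** *In Example 1 with $B=1$, $\alpha=0.2$, and $\beta=0.3$, the periodic policy with cycle $(1,1,0,1,0,1,0,1,0)$ is optimal among all mixing policies. Moreover, $5/9$ is the only maximizer of $h$.*

PROOF: By Example 17, Proposition 20 applies. For $\theta=5/9$ we have $v=01$, $v'=(01)^31$, and $w=(01)^41$. The word $w$ is a cyclic shift of the stated cycle.

Write the probability of level 1 as $\frac6{11}+e$. With the original rewards, the three words act as follows. All entries are exact.

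| Word | Expected reward | New value of $e$ |
|---|---|---|
| $v$ | $\frac{15}{22}+0.7\,e$ | $0.56\,e$ |
| $v'$ | $\frac{57}{22}+1.487136\,e$ | $-\frac6{55}+0.1404928\,e$ |
| $w$ | $\frac{72}{22}+1.53279616\,e$ | $-\frac6{55}+0.078675968\,e$ |

The last row determines the coordinate $e^*$ of $\pi$ and the slope $s$ of $xy$ as a function of $e$:
$$e^*=-\frac{6/55}{0.921324032}\approx-0.1184067,\qquad s=\frac{1.53279616}{0.921324032}\approx1.6636885 .$$
It also gives $h(5/9)=\frac19\bigl(\frac{72}{22}+1.53279616\,e^*\bigr)\approx0.3434704$. Therefore
$$\begin{aligned}E(v)&=\tfrac{15}{22}+0.7e^*-0.44\,se^*-2h(5/9)\in(-0.0014,-0.0013),\\ E(v')&=\tfrac{57}{22}+1.487136e^*-s\bigl(\tfrac6{55}+0.8595072e^*\bigr)-7h(5/9)\in(-0.0017,-0.0016).\end{aligned}$$
Both are negative, and the result follows. ■

## 6. CONCLUDING REMARKS

Under uniform ergodicity and the order condition, either the threshold condition or the exchange condition yields an optimal regular sequence, for any finite number of states and rules. For two states and two rules, ergodicity alone suffices. Example 15 shows that this stops at three states.

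Some questions remain. In one dimension, [14] also shows that every trajectory of the threshold policy is eventually regular. Proposition 11 produces one regular trajectory, which is all that optimality requires, and we make no claim about the others. We have also not treated thresholds that violate the separation (4). A policy may then skip rules, and it would be interesting to know which sequences take the place of the regular ones.

## References

1. Altman, E., Gaujal, B., & Hordijk, A. (2003). *Discrete-event control of stochastic networks: Multimodularity and regularity*. Lecture Notes in Mathematics. Springer.
2. Altman, E., Gaujal, B., Hordijk, A., & Koole, G. (1998). Optimal admission, routing and service assignment control: The case of single buffer queues. In *Proceedings of the 37th IEEE Conference on Decision and Control*, Vol. 2, pp. 2119–2124.
3. Aubry, S. & Le Daeron, P.Y. (1983). The discrete Frenkel–Kontorova model and its extensions I. *Physica D* 8: 381–422.
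4. Berstel, J., Lauve, A., Reutenauer, C., & Saliola, F. (2009). *Combinatorics on words: Christoffel words and repetitions in words*. American Mathematical Society.
5. Bousch, T. & Mairesse, J. (2002). Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture. *Journal of the American Mathematical Society* 15: 77–111.
6. Dance, C.R. & Silander, T. (2019). Optimal policies for observing time series and related restless bandit problems. *Journal of Machine Learning Research* 20. arXiv:1703.10010.
7. Gao, R. (2025). Lyapunov maximizing measures for balanced pairs of matrices. arXiv:2512.07340.
8. Granados, A., Alsedà, L., & Krupa, M. (2017). The period adding and incrementing bifurcations: From rotation theory to applications. *SIAM Review* 59: 225–292.
9. Hajek, B. (1985). Extremal splittings of point processes. *Mathematics of Operations Research* 10: 543–556.
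10. Koole, G. (1999). On the static assignment to parallel servers. *IEEE Transactions on Automatic Control* 44: 1588–1592.
11. Li, Y. (2026). A proof of Ross's conjecture for two-site moving-target search. arXiv:2608.09368.
12. MacPhee, I.M. & Jordan, B.P. (1995). Optimal search for a moving target. *Probability in the Engineering and Informational Sciences* 9: 159–182.
13. Topkis, D.M. (1978). Minimizing a submodular function on a lattice. *Operations Research* 26: 305–321.
14. van der Laan, D. (2011). Optimal mixing of Markov decision rules for MDP control. *Probability in the Engineering and Informational Sciences* 25: 307–342.
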